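\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\lcp}{lcp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}

\title{Metropolis-Hastings Sampling of Phylogenetic Networks\\ without Counting Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Iersel, Janssen, Jones, Murakami and Reichling showed how to sample leaf-labelled phylogenetic networks from a given distribution, by including the orders of two automorphism groups in each Metropolis-Hastings acceptance probability. For binary networks of size $s$, the best known algorithms for these orders take cubic time, and for non-binary networks the task is as hard as graph isomorphism. We show that the orders are not needed. For every target distribution, and for binary and non-binary networks alike, the same proposals can be accepted or rejected in $O(s\log s)$ worst-case time so that the target is exactly stationary. On orchard and reticulation-visible networks, our chain coincides with theirs. A variant that counts automorphisms only after a random test fails retains, for every target, any prescribed fraction below one of their spectral gap. We also evaluate their original acceptance probability for binary networks in deterministic time $s^3/2^{\Omega(\sqrt{\log s})}$, and in linear time when the level is bounded. Finally, we show that combining near-linear worst-case time with a constant fraction of their acceptance probabilities would decide sparse linear systems over $\F$ in near-linear time.
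\end{abstract}

\section{Introduction}
A phylogenetic network describes the ancestry of a set of taxa whose lineages may merge as well as split. Bayesian programs explore the possible networks with a Metropolis-Hastings chain, which proposes a small rearrangement of the current network and then accepts or rejects it \cite{wen,zhang}. Only the leaves of a network carry labels, whereas a program tells all nodes apart. Van Iersel et al.~\cite{source} observed that this mismatch biases the chain against symmetric networks. Their main theorem \cite[Theorem~3]{source} removes the bias by multiplying the acceptance ratio of a move $N\to N'$ by $|\Aut(N')|/|\Aut(N)|$.

\subsection{The Cost of the Correction}
This factor is needed for every valid proposal. For a binary network of size $s$, it is computed in \cite{source} with $O(s^2)$ isomorphism tests, for each of which a bound of $O(s^{10})$ is quoted. The number of tests is then reduced using $\mu$-vectors. A better bound follows from the work of Galil, Hoffmann, Luks, Schnorr and Weber \cite{galil}, who refined the method of Luks \cite{luks} to find the automorphisms of a connected trivalent graph that fix a given edge in $O(s^3)$ time. We know of no later improvement. For non-binary networks, counting automorphisms is as hard as \textsc{Graph Isomorphism} \cite{cardona,source}.

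The factor equals one on orchard networks \cite[Theorem~4]{source}, and Batle \cite{batle} proved that a uniformly random network with few reticulations and many leaves is unlikely to be symmetric. Neither fact gives an exact sampler for an arbitrary distribution on unrestricted networks. The authors of \cite{source} ask whether automorphisms can be counted in quadratic or linear time, and suggest restricting the class of networks if counting remains too expensive.

\subsection{Results and Related Methods}
Our main result, Theorem~\ref{thm:main}, obtains the conclusion of \cite[Theorem~3]{source} with an acceptance decision that takes $O(s\log s)$ time in the worst case, also for non-binary networks. The proposals are unchanged, and the target distribution is exactly stationary. The rule is the case $t=1$ of a family indexed by $t\geq1$. For $t\geq2$, automorphisms are counted when a random test fails, and every move is accepted with at least $1-1/t$ times the probability in \cite{source}. On a class containing all orchard and all reticulation-visible networks, the test never fails and every rule in the family gives exactly the chain of \cite{source}.

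We then speed up the counting itself. For a binary network with $n$ leaves, $k$ reticulations and level at most $\ell$, Theorem~\ref{thm:count} gives $|\Aut(N)|$ in time
\[
O\bigl(n+k\ell^2/2^{\sqrt{\log \ell}/5}\bigr).
\]
Even for unbounded level, this beats the cubic bound by more than any power of $\log s$. Proposition~\ref{prop:barrier} shows that a near-linear bound for all binary networks would require a corresponding advance in sparse linear algebra.

The sampler is based on the pseudo-marginal principle of Beaumont \cite{beaumont} and Andrieu and Roberts \cite{andrieu}, in which an unbiased estimate replaces an expensive factor. Our estimate combines Knuth's estimator for search trees \cite{knuth} with the random individualization-refinement paths that Anders and Schweitzer \cite{anders} use to test isomorphism. It can also be sampled from its size-biased distribution, so the chain need not remember an estimate between steps. The counting algorithm starts from the known method of stabilizing a vector under a $p$-group along an invariant flag \cite{schwingel}. Its speedup comes from constructing almost all the required group elements simultaneously, by matrix multiplication.

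\section{Preliminaries}
We first fix terminology and then restate the result of \cite{source} in the form that we need. Logarithms have base $2$, and $\widetilde O$ hides powers of $\log s$. Running times refer to a random-access machine with $O(\log s)$-bit words. Random draws and arithmetic on weights and probabilities have unit cost. We do not count the work that an uncorrected sampler also performs: generating a proposal and evaluating the target and proposal probabilities.

\subsection{Networks}
A \emph{network} is a directed acyclic graph without parallel edges, with a single root and with leaves labelled $1,\dots,n$. Isomorphisms preserve leaf labels, and isomorphic networks are the same state of a chain. The \emph{size} is the number of nodes plus the number of edges. A network is \emph{binary} if its root and leaves have degree one and each other node is a \emph{tree node} (indegree one, outdegree two) or a \emph{reticulation} (indegree two, outdegree one). With $k$ reticulations, it then has size $O(n+k)$.

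The \emph{blobs} of a binary network are the components with more than one node that remain after deleting all cut edges. Its \emph{level} is the largest number of reticulations in a blob. A node is \emph{visible} if, for some leaf, it lies on every directed path from the root to that leaf. The \emph{$\mu$-vector} of a node lists its numbers of directed paths to the leaves. A binary network is \emph{reticulation-visible} if all its reticulations are visible, and \emph{tree clone-free} if its tree nodes have distinct $\mu$-vectors. All orchard networks are tree clone-free \cite[Lemma~4.4]{bai}.

\subsection{Moves and Acceptance Rules}
Let $\pi$ be a positive distribution on a finite set of networks. From a network $N$, a move $m:N\to N'$ is proposed with probability $g(m)>0$. Proposals that are invalid or leave the set are rejected. Two moves belong to the same \emph{class} if an isomorphism carries one to the other. We assume the following.
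\begin{itemize}
\item[(M1)] Isomorphisms carry moves to moves with the same probability and isomorphic results.
\item[(M2)] Each move $m$ has a reverse $m^{-1}:N'\to N$, and reversal is an involution on classes. The stabilizers of $m$ in $\Aut(N)$ and of $m^{-1}$ in $\Aut(N')$ have the same order.
\end{itemize}
The rSPR, tail, head, edge-adding and edge-removing moves of \cite{source} satisfy these assumptions. Indeed, they are specified by uniformly chosen edges and endpoints. An automorphism of $N$ that fixes these data is also an automorphism of $N'$ that fixes the data of $m^{-1}$, after adding or dropping the two ends of an added or removed edge. Put
\[
R(m)=\frac{\pi(N')\,g(m^{-1})}{\pi(N)\,g(m)}.
\]
For the proposals of \cite{source}, $g(m^{-1})/g(m)$ is $1$ for rSPR, tail and head moves. For adding an edge it is $(2n+3k-1)^2/(2n+3k+2)$, provided additions and removals are attempted equally often.

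\begin{definition}
An \emph{acceptance rule} is a function $a$ from classes of moves to $[0,1]$ such that, for every $m:N\to N'$,
\begin{equation}\label{eq:balance}
|\Aut(N)|\,a(m)=R(m)\,|\Aut(N')|\,a(m^{-1}).
\end{equation}
\end{definition}

\begin{lemma}[cf.\ \cite{source}]\label{lem:balance}
If moves are accepted according to an acceptance rule, then the resulting chain is reversible with stationary distribution $\pi$.
\end{lemma}
\begin{proof}
Let $o$ be the common order of the stabilizers in (M2). The class of $m$ contains $|\Aut(N)|/o$ moves on $N$, so the probability flow along it is $\pi(N)g(m)|\Aut(N)|a(m)/o$. By \eqref{eq:balance}, this equals the flow along the reverse class. Summing over the classes from $N$ to $N'$ gives detailed balance.
\end{proof}

The rule of \cite[Theorem~3]{source} is the largest solution of \eqref{eq:balance}, namely
\begin{equation}\label{eq:source}
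A(m)=\min\left(1,R(m)\frac{|\Aut(N')|}{|\Aut(N)|}\right).
\end{equation}

\section{Symmetries and Acceptance Decisions}
We begin with a random procedure that numbers the nodes of a network, and use it to build the sampler. After that we treat exact counting, and then the connection with linear systems.

\subsection{Sampling without Counting}
\subsubsection{Random Numberings}
A partition of the nodes into \emph{cells} is \emph{equitable} if nodes in the same cell have equally many parents in each cell and equally many children in each cell. A \emph{run} on $N$ maintains a partition into numbered cells. Initially, leaf $i$ forms cell $i$, the other nodes form cell $n+1$, and all cells are unprocessed. New cells receive the next unused numbers and are unprocessed. The run repeats the first applicable step below until neither applies.
\begin{enumerate}
\item \emph{Refine.} Let $S$ be the current content of the first unprocessed cell, and mark that cell as processed. Split each cell according to the pair (number of parents in $S$, number of children in $S$). A largest piece keeps the number and status of the old cell, with ties broken by the pair. The other pieces become new cells, ordered by old cell number and then by the pair.
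\item \emph{Choose.} Take a uniformly random node from the first cell with more than one node, and put it in a new cell.
\end{enumerate}
At the end all cells are singletons, so the nodes have been numbered. The \emph{weight} of the run is the product of the sizes of the cells from which a node was chosen. Two runs \emph{match} if they produce the same set of numbered edges, which can be checked in linear time by radix sorting.

The next lemma collects known properties of individualization and refinement; see \cite{anders,berkholz}. We include a proof for this version of the procedure.

\begin{lemma}\label{lem:run}
A run on a network $N$ of size $s$ takes $O(s\log s)$ time, and its partition is equitable whenever all cells are processed. Given a run of weight $b$, an independent run matches it with probability $|\Aut(N)|/b$.
\end{lemma}
\begin{proof}
A node that changes cells enters a cell at most half as large as its old one. Cells never grow and each is processed once, so each edge is scanned $O(\log s)$ times. Using buckets, the splitting takes time proportional to the number of edges scanned. Here the piece with pair $(0,0)$ is listed only if it gets a new number, in which case it is no larger than a piece that was scanned. Only the new pieces need sorting, and there are fewer than $s$ of them in the whole run. The first non-singleton cell is tracked by a pointer that only advances. This proves the time bound.

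By induction on the splits, the indicator of each cell is a linear combination of indicators of unprocessed cells and of sets $S$ used earlier. The numbers of parents and children in each such $S$ are constant on cells. Hence the partition is equitable when no cell is unprocessed.

Runs with different choices give different numberings: at the first difference, two different nodes receive the same number, which they keep. An automorphism $\alpha$ carries a run with numbering $\lambda$ to a run of the same weight with numbering $\lambda\alpha^{-1}$. Conversely, if $\lambda'$ matches $\lambda$, then $(\lambda')^{-1}\lambda$ is an automorphism. Thus exactly $|\Aut(N)|$ runs match the given one, and each has probability $1/b$.
\end{proof}

\begin{definition}
A network $N$ is \emph{tame} if all its runs match or, equivalently, if they all have weight $|\Aut(N)|$.
\end{definition}

A tame network may be symmetric. For example, on the symmetric network with two leaves and two reticulations in \cite[Figure~1]{source}, each run makes a single choice between two interchangeable nodes.

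\begin{lemma}\label{lem:tame}
Every automorphism of a network fixes its visible nodes. All reticulation-visible networks and all tree clone-free networks are tame.
\end{lemma}
\begin{proof}
In an equitable partition, the number of directed paths of length $j$ from a node to a given cell depends only on the cell of the node, by induction on $j$. The same holds for paths in the other direction. If the leaves are singletons, nodes in one cell therefore have the same degrees, $\mu$-vector, number of paths from the root, and maximum length of such a path.

Suppose $v$ lies on all paths from the root to leaf $i$. A node $v'$ in the same cell lies on equally many of them, and hence on all of them. So $v$ and $v'$ lie on a common directed path, and equality of the maximum lengths forces $v=v'$. Visible nodes are thus singletons. Since the orbits of $\Aut(N)$ form an equitable partition, the first claim follows.

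Now consider a choice during a run, and let $H$ be the subgraph induced by the non-singleton cells. In the reticulation-visible case, $H$ contains only tree nodes. In the tree clone-free case, it contains only reticulations. In both cases its underlying graph is a forest.

Let $u$ and $v$ lie in one cell of $H$. Working outwards from $u\mapsto v$, equitability lets us pair off neighbours so as to obtain an isomorphism from the component of $u$ to that of $v$ that preserves cells and edge directions. If these components differ, use the inverse map on the second. Fix all remaining nodes. Adjacency to a singleton depends only on the cell of a node, so the result is an automorphism of $N$. It preserves all cells, and in particular fixes all earlier choices. By induction on the choices, any two runs are related by an automorphism.
\end{proof}

\subsubsection{The Acceptance Rule}
Fix an integer $t\geq1$. Algorithm~\ref{alg:estimate} produces the quantities that replace the two group orders in \eqref{eq:source}.

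\begin{algorithm}[ht]
\KwData{A network $N$ and a number $i\in\{t-1,t\}$.}
\KwResult{A non-negative random number.}
Perform a run on $N$, and let $b$ be its weight\;
Perform $i$ further independent runs on $N$\;
\lIf{all $i$ of them match the first run}{\Return $b$}
\lIf{$t=1$}{\Return $z=0$}
Compute $|\Aut(N)|$ and put $p=|\Aut(N)|/b$\;
\Return $z=|\Aut(N)|\,(1-p^{t-1})/(1-p^t)$\;
\caption{\textsc{Estimate}$(N,i)$}\label{alg:estimate}
\end{algorithm}

Write $Y_N$ for the output with $i=t-1$, and $Z_N$ for the output with $i=t$. A mismatch is possible only if $|\Aut(N)|<b$, so the last line is well defined. Also $Y_N>0$, since for $t=1$ it is simply the weight of one run. The next lemma shows that $Z_N$ is unbiased and that $Y_N$ has its size-biased distribution.

\begin{lemma}\label{lem:bias}
For every real function $f$ with $f(0)=0$,
\[
\E f(Z_N)=|\Aut(N)|\;\E\frac{f(Y_N)}{Y_N}.
\]
In particular, $\E Z_N=|\Aut(N)|$. Moreover, $Z_N\geq(1-1/t)|\Aut(N)|$ always holds.
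\end{lemma}
\begin{proof}
Condition on the first run and put $p=|\Aut(N)|/b$. By Lemma~\ref{lem:run}, the two sides become
\[
p^tf(b)+(1-p^t)f(z)
\quad\text{and}\quad
|\Aut(N)|\left(p^{t-1}\frac{f(b)}{b}+(1-p^{t-1})\frac{f(z)}{z}\right),
\]
where the second terms are omitted if $t=1$ or $p=1$. These agree term by term. Taking $f(y)=y$ gives the mean. The lower bound is trivial for $t=1$. For $t\geq2$ it follows from $b\geq|\Aut(N)|$ and
\[
\frac{1-p^{t-1}}{1-p^t}=1-\frac{p^{t-1}}{1+p+\dots+p^{t-1}}\geq1-\frac1t.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\pi$ be a positive distribution on a finite set of networks, not necessarily binary, with moves satisfying (M1) and (M2). Given a proposal $m:N\to N'$ between networks of size at most $s$, draw $Y_N$ and $Z_{N'}$ afresh and independently, and accept with probability
\[
\min\left(1,R(m)\frac{Z_{N'}}{Y_N}\right).
\]
Let $a_t(m)$ be the overall probability that $m$ is accepted.
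\begin{enumerate}
\item[(i)] The resulting Markov chain on leaf-labelled networks is reversible with stationary distribution $\pi$. It is irreducible and aperiodic whenever the chain defined by \eqref{eq:source} is.
\item[(ii)] For $t=1$, no automorphisms are counted, and the decision takes $O(s\log s)$ time in the worst case.
\item[(iii)] For every move, $(1-1/t)A(m)\leq a_t(m)\leq A(m)$. Hence the spectral gap $1-\lambda_2$ is at least $1-1/t$ times that of the chain defined by \eqref{eq:source}.
\item[(iv)] If $N$ and $N'$ are tame, then $a_t(m)=A(m)$ for every $t\geq1$, and the decision takes $O(ts\log s)$ time. This includes orchard and reticulation-visible networks.
\end{enumerate}
\end{theorem}
\begin{proof}
The distributions of $Y_N$ and $Z_N$ depend only on the isomorphism type of $N$, so $a_t$ is a function of the class of the move. Condition on $Z_{N'}$ and apply Lemma~\ref{lem:bias} with $f(y)=\min(y,R(m)Z_{N'})$. This gives
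\begin{equation}\label{eq:symmetric}
|\Aut(N)|\,a_t(m)=\E\min\bigl(Z_N,R(m)Z_{N'}\bigr),
\end{equation}
where $Z_N$ and $Z_{N'}$ are independent. As $R(m^{-1})=1/R(m)$, multiplying the same identity for $m^{-1}$ by $R(m)$ gives the same right-hand side. So $a_t$ satisfies \eqref{eq:balance}, and Lemma~\ref{lem:balance} applies.

The right-hand side of \eqref{eq:symmetric} is positive, and it is at most $\min(\E Z_N,R(m)\E Z_{N'})$. Hence $0<a_t\leq A$. Every transition that is possible under $A$, including staying in place, therefore remains possible. This proves (i). Part (ii) follows from Lemma~\ref{lem:run}, since three runs and one comparison are performed.

Inserting the lower bound of Lemma~\ref{lem:bias} into \eqref{eq:symmetric} gives $a_t\geq(1-1/t)A$. The same inequality then holds between the Dirichlet forms of the two chains. They have the same stationary distribution, so it also holds between their spectral gaps, which proves (iii). On a tame network all runs match and $Y_N=Z_N=|\Aut(N)|$. Together with Lemma~\ref{lem:tame}, this gives (iv).
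\end{proof}

\subsection{Counting in Subcubic Time}
Exact group orders are needed to evaluate \eqref{eq:source} itself, and after a mismatch when $t\geq2$. We compute them in the following setting. Let $D$ be a digraph on $s$ nodes whose underlying graph has maximum degree at most three. Let $F$ be a set of nodes that meets every component, such that each node of $F$ has at most two neighbours outside $F$. Let $\Gamma$ be the group of automorphisms of $D$ that fix every node of $F$.

\subsubsection{Binary Addresses}
That $\Gamma$ is a $2$-group is the basis of Luks's algorithm \cite{luks}; for networks, see also \cite{batle}. We first place it in an explicit $2$-group. Write $\lcp$ for the length of the longest common prefix of two words.

\begin{lemma}\label{lem:address}
In $\widetilde O(s)$ time, one can partition the nodes into parts $C$ and assign addresses by bijections $C\to\{0,1\}^{h(C)}$, so that $\Gamma$ preserves each part and the $\lcp$ of addresses within it. The nodes of $F$ form singleton parts.
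\end{lemma}
\begin{proof}
Start with $F$ and proceed by undirected distance from $F$. Give each node already treated a \emph{name}: the number of its part, in $\lceil\log s\rceil$ bits, followed by its address, padded to $\lceil\log s\rceil$ bits. By induction, $\Gamma$ preserves the $\lcp$ of names. Call the neighbours of a node that are closer to $F$ its \emph{predecessors}. We assign a word to each node at the next distance.

With one predecessor, the word is the name of that predecessor. With two predecessors, named $w0y$ and $w1z$, it is
\[
w,\ y_1+z_1,\ y_1,\ y_2+z_2,\ y_2,\ \dots
\]
with sums modulo two. With three predecessors, exactly one pair has the largest $\lcp$; take the word for that pair, followed by the name of the third. Form initial parts according to the number of predecessors and, where defined, $|w|$. These parts are $\Gamma$-invariant.

Within such a part, $\Gamma$ preserves the $\lcp$ of words. It suffices to check this for two pairs $\{w0y,w1z\}$ and $\{w'0y',w'1z'\}$ with $|w|=|w'|$. If $w\neq w'$, their words have $\lcp$ equal to $\lcp(w,w')$. Otherwise, put $i=\lcp(y,y')$ and $j=\lcp(z,z')$. The words then have $\lcp$ equal to $|w|+2\min(i,j)$, plus one if $i=j<|y|$. In each case the value is determined by $|w|$ and the multiset of the four $\lcp$ values between the pairs, which $\Gamma$ preserves.

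Within a part, a word determines the set of predecessors. Each node is a predecessor of at most two nodes, so at most two nodes share a word. Appending one bit makes the words distinct without changing the $\lcp$ for distinct nodes.

Now go through the positions $i$ of the words from last to first. Split each current part according to whether a node has a partner in that part with $\lcp$ exactly $i-1$. These splits are $\Gamma$-invariant. After position $i$, each part has a set $I$ of positions with the following property: for every prefix of length $i-1$ that occurs in the part, restriction to $I$ maps the words with that prefix bijectively onto $\{0,1\}^I$. Indeed, the split separates the prefixes with two extensions, for which we add $i$ to $I$, from those with one.

At the end, take the restriction to $I$ as the address. Two words in one part first differ at a position in $I$, so their $\lcp$ determines that of the addresses. All steps can be carried out by sorting words of length $O(\log s)$.
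\end{proof}

List the parts by decreasing size, and the nodes in each part by address. Number the nodes from $0$ in this order, using $L=\lceil\log s\rceil$ bits. Each part now consists of all words with some prefix. Let $P$ be the group of permutations that preserve each part and the $\lcp$ within it, and fix the unused words. Then $\Gamma\leq P$, and $P$ preserves $\lcp$ on $\{0,1\}^L$.

Let $P_h$ consist of the elements that change only the last $h$ bits, so that $P_0=1$ and $P_L=P$. For $h\geq1$, a \emph{block of height $h$} is a set of $2^h$ nodes in one part that share their first $L-h$ bits. There are $r_h\leq s/2^h$ such blocks. The \emph{swap} of a block flips the $h$-th bit from the end on that block. Recording which blocks have their halves exchanged gives a surjective homomorphism
\[
\tau_h:P_h\to\F^{r_h}\qquad\text{with kernel }P_{h-1}.
\]
For $v\in\F^{r_h}$, let $\sigma_h(v)$ be the product of the swaps selected by $v$, so that $\tau_h(\sigma_h(v))=v$. Thus $|P|=2^r$ with $r=\sum_h r_h<s$. Products in $P$ and the maps $\tau_h,\sigma_h$ take $\widetilde O(s)$ time to compute.

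\subsubsection{Tables of Group Elements}
We next measure how far an element of $P$ is from preserving the edges. The invariant flag behind this measure goes back to Kaloujnine \cite{kaloujnine}, and the recursion \eqref{eq:nu} is essentially that of Games and Chan \cite{games}.

For $f:\{0,1\}^q\to\F$, define functions on $\{0,1\}^{q-1}$ by
\[
(\partial_0f)(w)=f(w0)+f(w1),\qquad(\partial_1f)(w)=f(w0).
\]
For $0\leq i<2^q$ with binary digits $i_1\dots i_q$, most significant first, put $f[i]=\partial_{i_q}\cdots\partial_{i_1}f\in\F$. These are linear coordinates, because $f\mapsto(\partial_0f,\partial_1f)$ is a linear bijection. The \emph{valuation} $\nu(f)$ is the least $i$ with $f[i]=1$, and $\nu(0)=\infty$. We have
\begin{equation}\label{eq:nu}
\nu(f)=\begin{cases}\nu(\partial_0f)&\text{if }\partial_0f\neq0,\\ 2^{q-1}+\nu(\partial_1f)&\text{otherwise.}\end{cases}
\end{equation}
Suppose a permutation $\alpha$ preserves $\lcp$, and let $\bar\alpha$ be its action on prefixes. Then
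\begin{equation}\label{eq:commute}
\partial_0(\alpha f)=\bar\alpha\,\partial_0f,\qquad\text{and}\qquad \partial_1(\alpha f)=\bar\alpha\,\partial_1f\ \text{ if }\partial_0f=0.
\end{equation}
By induction, $\nu(\alpha f)=\nu(f)$.

Encode an ordered pair of $L$-bit words by interleaving their bits. Then $P$ acts on $\{0,1\}^{2L}$ and preserves $\lcp$, and $P_h$ changes only the last $2h$ bits. Let $x$ be the indicator of the edge set of $D$, and put $\nu(\alpha)=\nu(\alpha x+x)$. Thus $\alpha\in\Gamma$ if and only if $\nu(\alpha)=\infty$. Since $\partial_0$ and $\partial_1$ do not increase the size of a support, \eqref{eq:nu} computes $\nu(\alpha)$ in $\widetilde O(s)$ time.

\begin{definition}
A \emph{table} for a subgroup $H\leq P$ consists of one element $\alpha\in H$ for each finite value of $\nu(\alpha)$ attained on $H$.
\end{definition}

\begin{lemma}\label{lem:extend}
A table for $H$ has $\log[H:H\cap\Gamma]$ elements. If $H$ has index two in $H'\leq P$, then a table for $H'$ can be computed from a table for $H$ and an element $\alpha\in H'\setminus H$ in $\widetilde O(s^2)$ time.
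\end{lemma}
\begin{proof}
For all $\alpha,\beta\in P$,
\begin{equation}\label{eq:cocycle}
\alpha\beta x+x=\alpha(\beta x+x)+(\alpha x+x).
\end{equation}
Since valuations are invariant, the elements of $H$ with $\nu\geq i$ form a subgroup, on which $\alpha\mapsto(\alpha x+x)[i]$ is a homomorphism to $\F$. Its kernel is the subgroup with $\nu\geq i+1$, and it is non-trivial exactly when the value $i$ is attained. This proves the first claim.

For the second, replace $\alpha$ by $\alpha\beta$ as long as some table element $\beta$ has $\nu(\beta)=\nu(\alpha)$. Each replacement increases $\nu(\alpha)$ and keeps $\alpha$ outside $H$, so there are fewer than $s$ of them. If the final $\alpha$ lies in $\Gamma$, then $[H':H'\cap\Gamma]=[H:H\cap\Gamma]$ and the table is unchanged. Otherwise we add $\alpha$. This completes the table, because the index can at most double.
\end{proof}

Adjoining the swaps one at a time, by increasing height, doubles the group at each step. Lemma~\ref{lem:extend} therefore already gives $|\Gamma|$ in $\widetilde O(s^3)$ time. Only $s/2^d$ swaps can have height greater than $d$, so it remains to find a table for $P_d$ by a faster method.

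\subsubsection{Treating the Low Blocks Simultaneously}
We use two standard bounds for matrices over $\F$. Matrices with $O(s)$ rows and columns can be multiplied in $O(s^{2.81})$ time \cite{strassen}. A matrix with $q\leq s$ rows and $O(s)$ columns can be row-reduced, with the transformation matrix, in $O(sq^{1.81})$ time \cite{ibarra}.

\begin{lemma}\label{lem:batch}
For $d=\lfloor\sqrt{\log s}/4\rfloor$, a table for $P_d$ can be computed in $O(s^{2.94})$ time.
\end{lemma}
\begin{proof}
We may assume $d\geq1$. Put $c=4^d$ and $K=2^{2L-2d}$, and define
\[
Q_j=\{\alpha\in P_d:\nu(\alpha)\geq jK\}\qquad(0\leq j\leq c).
\]
For $j<c$ with binary digits $j_1\dots j_{2d}$, let $\rho_j=\partial_{j_{2d}}\cdots\partial_{j_1}$. The coordinates of $\rho_jf$ are $f[jK],\dots,f[jK+K-1]$. If $\nu(f)\geq jK$, then each $\partial_1$ in $\rho_jf$ is applied to a function in the kernel of $\partial_0$. As $P_d$ fixes all prefixes of length $2L-2d$, \eqref{eq:commute} then gives $\rho_j(\alpha f)=\rho_jf$ for $\alpha\in P_d$. By \eqref{eq:cocycle},
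\[
\delta_j(\alpha)=\rho_j(\alpha x+x)
\]
is therefore a homomorphism on $Q_j$, with kernel $Q_{j+1}$. Its values are supported on the prefixes of length $2L-2d$ of the edges of $D$, so we store them as vectors of length at most $3s$.

For $0\leq j<c$ and $1\leq h\leq d$, define the vector spaces
\[
T_{j,h}=\tau_h(Q_j\cap P_h),\qquad
W_{j,h}=\{(\delta_j(\alpha),\tau_h(\alpha)):\alpha\in Q_j\cap P_h\}.
\]
We will compute matrices $\Phi_{j,h}$ such that $(u,\Phi_{j,h}u)\in W_{j,h}$ for all $u\in\delta_j(Q_j\cap P_h)$. Algorithm~\ref{alg:repair} uses only those with first index less than $j$.

\begin{algorithm}[ht]
\KwData{An element $\alpha\in P_d$ such that $\alpha P_h\cap Q_j\neq\emptyset$.}
\KwResult{An element of $\alpha P_h\cap Q_j$.}
\lIf{$j=0$ or $h=0$}{\Return $\alpha$}
Set $\beta=\textsc{Repair}(j-1,h,\alpha)$\;
Set $v=\Phi_{j-1,h}\,\delta_{j-1}(\beta)$\;
\Return $\textsc{Repair}(j,h-1,\beta\sigma_h(v))$\;
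\caption{\textsc{Repair}$(j,h,\alpha)$}\label{alg:repair}
\end{algorithm}

\emph{Correctness of \textsc{Repair}.} We use induction on $j+h$. The base cases are clear, and the first recursive call is valid because $Q_j\leq Q_{j-1}$. Take $\alpha^*\in\alpha P_h\cap Q_j$. Then $\beta^{-1}\alpha^*$ lies in $Q_{j-1}\cap P_h$ and has the same image under $\delta_{j-1}$ as $\beta$. By the choice of $\Phi_{j-1,h}$, some $\gamma\in Q_{j-1}\cap P_h$ thus satisfies $\delta_{j-1}(\gamma)=\delta_{j-1}(\beta)$ and $\tau_h(\gamma)=v$. Hence
\[
\beta\gamma\in\beta\sigma_h(v)P_{h-1}\cap Q_j.
\]
So the second call is valid, and its output lies in $\alpha P_h\cap Q_j$.

\emph{Cost of a batch.} By Pascal's identity, \textsc{Repair}$(j,h,\cdot)$ applies a matrix $\binom{j+h}{h}-1$ times. This is at most
\[
\binom{c+d}{d}\leq(4^d+1)^d\leq2\cdot4^{d^2}\leq2s^{1/8}.
\]
The sequence of matrices does not depend on $\alpha$. We can therefore run a \emph{batch} of up to $s$ inputs together, with each application becoming one matrix product and $\widetilde O(s^2)$ further work. A batch takes $O(s^{2.935})$ time.

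\emph{Computing the matrices.} For $v\in T_{j,h}$, the element
\[
\textsc{Lift}(j,h,v)=\textsc{Repair}(j,h-1,\sigma_h(v))
\]
lies in $Q_j\cap P_h$ and has image $v$ under $\tau_h$. We proceed by increasing $j$, starting from $T_{0,h}=\F^{r_h}$. Lift bases of $T_{j,1},\dots,T_{j,d}$, using $d$ batches and fewer than $s$ inputs in total. The lifts for heights $1,\dots,h$ generate $Q_j\cap P_h$, so their images span $W_{j,h}$. Row reduction then gives $\Phi_{j,h}$ and, for the next round, a basis of $T_{j+1,h}=\{v:(0,v)\in W_{j,h}\}$. It also gives a basis of $U_j=\delta_j(Q_j)$.

\emph{Finding the values in the table.} The finite values of $\nu$ on $P_d$ are the numbers $jK+\nu(u)$ with $0\neq u\in U_j$. A basis of $U_j$ with distinct valuations attains every valuation of a non-zero vector in $U_j$.

To find such a basis for a space $U$, first choose a basis of $U\cap\ker\partial_0$ and extend it to one of $U$. Apply $\partial_1$ to the former vectors and $\partial_0$ to the others. Both resulting families are independent. Treat them recursively, and apply the same changes of basis to the original vectors. By \eqref{eq:nu}, the valuations are then distinct. At each of the $O(\log s)$ recursion depths, the subproblems have dimensions $q_i$ with $\sum_i q_i\leq s$, and vectors of length at most $3s$. Each depth costs $O(\sum_i sq_i^{1.81})=O(s^{2.81})$.

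\emph{Finding the elements in the table.} For each vector $u$ in this basis of $U_j$, we need an $\alpha\in Q_j$ with $\delta_j(\alpha)=u$. Start with $\alpha=1$ and $u'=u$. For $h=d,\dots,1$, put $\beta=\textsc{Lift}(j,h,\Phi_{j,h}u')$, and replace $\alpha$ by $\alpha\beta$ and $u'$ by $u'+\delta_j(\beta)$.

We claim that $u'\in\delta_j(Q_j\cap P_h)$ before step $h$. This holds for $h=d$. If it holds for $h$, then some $\gamma\in Q_j\cap P_h$ has $\delta_j(\gamma)=u'$ and $\tau_h(\gamma)=\tau_h(\beta)$. The next value of $u'$ is the image of $\beta^{-1}\gamma\in Q_j\cap P_{h-1}$, which proves the claim. At the end $u'=0$, and so $\delta_j(\alpha)=u$. All basis vectors together require $d$ batches.

Altogether we use $O(cd)=s^{o(1)}$ batches and $\widetilde O(cd\,s^{2.81})$ further time, which is $O(s^{2.94})$.
\end{proof}

\begin{proposition}\label{prop:cubic}
The order of $\Gamma$ can be computed deterministically in $O(s^3/2^{\sqrt{\log s}/5})$ time.
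\end{proposition}
\begin{proof}
Construct $P$ by Lemma~\ref{lem:address} and a table for $P_d$ by Lemma~\ref{lem:batch}. Adjoin the at most $s/2^d$ remaining swaps using Lemma~\ref{lem:extend}. If the final table has $e$ elements, then $|\Gamma|=2^{r-e}$. The time is $O(s^{2.94})+\widetilde O(s^3/2^d)$, which is within the stated bound.
\end{proof}

\begin{theorem}\label{thm:count}
Let $N$ be a binary network with $n$ leaves, $k$ reticulations and level at most $\ell$, where $\ell\geq1$. Then $|\Aut(N)|$ can be computed deterministically in time
\[
O\bigl(n+k\ell^2/2^{\sqrt{\log\ell}/5}\bigr).
\]
Consequently, for binary networks of size at most $s$, the acceptance probability \eqref{eq:source} can be evaluated in $O(s^3/2^{\sqrt{\log s}/5})$ time, and in $O(s)$ time if their level is bounded.
\end{theorem}
\begin{proof}
A cut edge separates the root from a leaf, so its ends are visible. By Lemma~\ref{lem:tame}, every automorphism fixes them. Every node outside the blobs is such an end, and every blob contains one. Hence $\Aut(N)$ is the direct product, over the blobs, of the groups of automorphisms that fix the ends of cut edges. These ends are the nodes of degree two in the blob.

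Consider a blob with $q$ nodes and $k_i$ reticulations. It is acyclic as a digraph, so it has a source, and thus at most $q-1+k_i$ edges. It therefore has at most $2(k_i-1)$ nodes of degree three. Apply Proposition~\ref{prop:cubic} to the subgraph induced by these nodes and their neighbours, with $F$ the set of neighbours that have degree two in the blob. This subgraph has at most $8k_i$ nodes. The decomposition takes linear time, and summing the costs with $k_i\leq\ell$ and $\sum_i k_i\leq k$ gives the bound.
\end{proof}

\subsection{A Barrier from Linear Algebra}
Theorem~\ref{thm:main} guarantees near-linear time when $t=1$, and a constant fraction of $A$ when $t\geq2$. The following reduction shows what it would take to guarantee both on all binary networks. It adapts the parity gadgets of Cai, F\"urer and Immerman \cite{cfi}, as used by Gurevich and Shelah \cite{gurevich}.

\begin{proposition}\label{prop:barrier}
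Fix $\varepsilon>0$. Suppose that, for tail moves and the uniform distribution on binary networks with given $n$ and $k$, an acceptance rule $a\geq\varepsilon A$ can be executed in time $T(s)$ on all networks of size at most $s$. Then solvability of a linear system over $\F$ with at most $s$ variables, equations and non-zero coefficients can be decided, with error probability at most $1/3$, in time $O(s+T(O(s)))$.
\end{proposition}
\begin{proof}
Replace the constant $1$ by a new variable $v_1$, and introduce variables for zero and for partial sums. This gives $O(s)$ equations of the form $v_i+v_j=v_l$, with repeated indices allowed, and the question is whether some solution has $v_1=1$. We may assume that every variable occurs.

Take a binary tree with a leaf for each variable and one spare leaf. In the edge above the leaf for $v_i$, insert a tree node and a reticulation, joined by two paths $\Pi_i^0$ and $\Pi_i^1$. Both paths have one internal node for each occurrence of $v_i$, in the same order. For an equation $v_i+v_j=v_l$, let $x_\eta$, $y_\eta$ and $z_\eta$ be its nodes on $\Pi_i^\eta$, $\Pi_j^\eta$ and $\Pi_l^\eta$. Using new nodes for this equation, add the edges
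\begin{gather*}
x_\eta\to x'_\eta\to r_{\eta\theta},\qquad y_\theta\to y'_\theta\to r_{\eta\theta},\qquad r_{\eta\theta}\to q_{\eta+\theta},\\
q_\eta\to q'_\eta,\qquad z_\eta\to q'_\eta,\qquad q'_\eta\to o
\end{gather*}
for all $\eta,\theta\in\F$, and attach a new leaf below $o$. The result is a binary network $N$ of size $O(s)$.

Tracing parents upwards from the leaves shows that an automorphism fixes the original tree and either fixes or exchanges $\Pi_i^0$ and $\Pi_i^1$. Record this as $v_i=0$ or $v_i=1$. The automorphism must then send $r_{\eta\theta}$ to $r_{\eta+v_i,\theta+v_j}$, and $q_\eta$ to $q_{\eta+v_i+v_j}$. This extends to the nodes $q'_\eta$ exactly when $v_i+v_j=v_l$, and the extension is unique. So the automorphisms of $N$ correspond bijectively to the solutions.

Let $m:N\to N'$ move the tail of the edge above the spare leaf to the first edge of $\Pi_1^0$. The automorphisms of $N'$ correspond to the solutions with $v_1=0$. Since $R(m)=1$, \eqref{eq:balance} shows that $a(m)/a(m^{-1})$ is $1/2$ if the original system is solvable, and $1$ otherwise. Moreover, $a(m^{-1})\geq\varepsilon A(m^{-1})=\varepsilon$. A constant number of trials of both moves distinguishes the two cases.
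\end{proof}

\section{Discussion}
Exact sampling of leaf-labelled networks does not require knowing how many symmetries they have. Three random numberings per proposal are enough, whatever the target distribution and the degrees of the nodes. The price is that, on networks that are not tame, $a_1$ may be much smaller than $A$. With $t=2$, the acceptance probabilities and the spectral gap drop by at most a factor of two. For binary networks, a decision then costs $O(s\log s)$ plus at most two applications of Theorem~\ref{thm:count}. These guarantees are relative to the chain of \cite{source}; we give no absolute bound on its mixing time.

Proposition~\ref{prop:cubic} does not use acyclicity. Representing an undirected edge by two opposite arcs, and taking $F$ to be the set of leaves, it also covers binary semi-directed and undirected networks. It covers connected trivalent graphs with a specified edge as well, by subdividing that edge and fixing the new node. Its gain over the cubic bound is asymptotic, and we have not implemented it. For practical sizes, the version that uses only Lemmas~\ref{lem:address} and~\ref{lem:extend} is the more natural candidate.

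The question from \cite{source} of whether automorphisms of all binary networks can be counted in quadratic time remains open. By Proposition~\ref{prop:barrier}, an exponent below two would also give an exponent below two for deciding sparse linear systems over $\F$. The best bounds we know for that problem are essentially quadratic and go back to Wiedemann \cite{wiedemann}.

\end{document}
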